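# Objective Functions for Monotone Operators and the Exact Acceptance Threshold of the Variable Metric Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The variable metric proximal point algorithm (VMPPA) accepts a matrix secant step when its relative deviation from the proximal step is below a threshold. For lack of an objective function, the existing theory uses a threshold that depends on the unknown solution. We determine which constant thresholds are safe. A maximal monotone operator on $\mathbb R^n$ is said to have angle at most $\theta$ if the tangent spaces of its graph are sectorial with half-angle $\theta$. For example, $m$-cyclic monotonicity gives $\theta=\pi/m$. Suppose $\theta<\pi/2$. If the operator has a zero, we show that it has an objective function generalizing the Moreau–Yosida regularization. If it is single-valued and continuous, it is almost everywhere a gradient up to the relative error $\sin\theta$. For solvable problems and a fixed proximation parameter, it follows that every relative deviation bounded below $\cos\theta$ drives the residuals to zero, with dimension-free estimates. Both constants are best possible. Moreover, when all right-hand sides and linear changes of variables are allowed, the cosine of the angle is the exact threshold for each individual operator.

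**Key Words** maximal monotone operator, cyclic monotonicity, angle-bounded operator, variable metric proximal point algorithm, relative error, matrix secant methods, maximal regularity

## 1 INTRODUCTION

In [7], Burke and Qian introduced the VMPPA for the inclusion
$$0\in T(z),$$
where $T$ is maximal monotone. The method replaces the proximal step $D(z)=(I+cT)^{-1}(z)-z$ by $HD(z)$, where $H$ comes from a matrix secant update. Its super-linear convergence is studied in [8, 17]. To obtain global convergence, the authors require
$$\|(I-H)D(z)\|\le\gamma\|D(z)\|,\qquad \gamma=\frac{\|D(z)\|}{2\|z-\bar z\|+3\|D(z)\|},\tag{1.1}$$
where $\bar z$ is the solution. The number $\gamma$ is unknown, and it is tiny on ill-conditioned problems. Qian and Burke [17] attribute this difficulty to the lack of an objective function. In their experiments they use the constant threshold $1/2$, and they list the acceptance criterion among the foremost open issues.

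In this paper we show that an objective function exists far beyond the class of subdifferentials, and we use it to find the exact range of safe thresholds. The governing quantity is the angle $\theta(T)\in[0,\pi/2]$ of Definition 3.1. Subdifferentials have angle $0$. Maximal monotone operators that are $m$-cyclically monotone have angle at most $\pi/m$, and those that are angle-bounded [3, 5] have angle less than $\pi/2$. For an operator of angle at most $\theta<\pi/2$ we prove the following.

1. If $T$ is single-valued and continuous on $\mathbb R^n$, there is a locally Lipschitz function $f$ such that
$$\|\nabla f(x)-T(x)\|\le\sin\theta\,\|T(x)\|\quad\text{for almost every }x.$$
The constant cannot be improved (Theorem 3.2). This is a quantitative counterpart of Rockafellar's theorem on cyclic monotonicity [18]. Cycles of length three already give a potential with relative error $\sqrt3/2$, in every dimension.

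2. If $T$ has a zero and $c$ is fixed, there is a function that decreases along every step whose relative deviation from a nonzero proximal step is less than $\cos\theta$ (Theorem 3.3). If the deviations are at most $\rho<\cos\theta$, then
$$\sum_k\|D(z^k)\|^2\le\frac{\operatorname{dist}(z^0,T^{-1}(0))^2}{\cos^2\theta-\rho^2}.$$
No summability, error bound or strong monotonicity is needed (Theorem 4.1).

Conversely, for every maximal monotone $T$, each threshold above $\cos\theta(T)$ admits a periodic sequence of non-solutions after a suitable shift and linear change of variables (Theorem 4.2).

The usual theory for operators measures progress by the distance to a solution. Rockafellar's analysis [19] assumes summable errors, as do recent extensions such as [14]. Bounded absolute errors are treated in [13]. Solodov and Svaiter [20] allow a constant relative error by adding a projection step, and show by example that this step cannot be dropped in general. The safeguards of [21] also modify the iteration, and the variable metric methods of [9, 16] impose a summability condition on the changes of metric. These results cover all monotone operators. The present paper identifies when such devices are unnecessary. The extreme cases were understood: subdifferentials through the Moreau–Yosida regularization, and general operators through the example in [20].

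The main tool is a sharp inequality for cycles in the graph of $T$ (Theorem 3.1). It is a discrete form of $L^2$ maximal regularity, a property that is classical for linear sectorial operators [11] and for subdifferentials [4]. Testing an evolution equation against a Hilbert transform is an idea of Kaplan [12], and multipliers for monotone nonlinearities go back to Zames and Falb [23]. Here the multiplier comes from a holomorphic disc attached to the cycle.

Section 2 recalls the algorithm. The objective functions are constructed in Section 3, and the convergence results are proved in Section 4. Section 5 contains three applications.

## 2 THE VARIABLE METRIC PROXIMAL POINT ALGORITHM

Except in Section 5.3, $T$ is a maximal monotone operator on $\mathbb R^n$. We write $Z=T^{-1}(0)$ and $d(z)=\operatorname{dist}(z,Z)$. Fix $c>0$ and set
$$J=(I+cT)^{-1},\qquad D=J-I.$$
We use the following standard facts [4, 15]. The maps $J$ and $-D$ are everywhere defined and firmly nonexpansive. The zeros of $D$ are the points of $Z$, so $\|D(z)\|\le d(z)$. The map $z\mapsto(J(z),-D(z))$ is a bi-Lipschitz parametrization of the graph of $cT$, with inverse $(p,v)\mapsto p+v$.

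**The VMPPA with Threshold $\xi$:** Let $z^0\in\mathbb R^n$ and $0\le\xi<1$. For $k=0,1,\dots$, choose a vector $w^k$ and a matrix $H_k$ satisfying
$$\|w^k-D(z^k)\|\le\delta_k\|w^k\|,\tag{2.1}$$
$$\|(I-H_k)w^k\|\le\xi\|w^k\|,\tag{2.2}$$
and set $z^{k+1}=z^k+H_kw^k$.

The test (2.2) involves only computed quantities, and $H_k=I$ always passes it. If $\delta_k\le\delta<1$, then
$$\|z^{k+1}-J(z^k)\|\le\rho\|D(z^k)\|\tag{2.3}$$
with $\rho=(\xi+\delta)/(1-\delta)$.

Suppose for the moment that $T=\partial f$ with $f$ closed, proper and convex. The Moreau–Yosida regularization $f_c(z)=\min_u\{cf(u)+\frac12\|u-z\|^2\}$ has the nonexpansive gradient $-D$. Therefore
$$f_c(z')\le f_c(z)-\tfrac12\|D(z)\|^2+\tfrac12\|z'-J(z)\|^2\quad\text{for all }z,z',\tag{2.4}$$
and (2.3) gives descent whenever $\rho<1$. We seek a substitute for (2.4) when $T$ is not a subdifferential.

## 3 OBJECTIVE FUNCTIONS

### 3.1 The Angle Hypothesis

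For $0\le\theta\le\pi/2$, let $\Sigma_\theta=\{re^{i\varphi}:r\ge0,\ |\varphi|\le\theta\}$. Let $\mathcal S_\theta$ be the closed convex cone of real square matrices $A$ such that $u^*Au\in\Sigma_\theta$ for every complex vector $u$.

By Rademacher's theorem, a bi-Lipschitz parametrization of the graph of $T$ by $\mathbb R^n$ is differentiable almost everywhere. The range of its derivative is the *tangent space* of the graph. Two such parametrizations differ by a bi-Lipschitz homeomorphism. They therefore define the same null sets and, almost everywhere, the same tangent spaces.

**Definition 3.1** *The operator $T$ has angle at most $\theta$ if, at almost every point of its graph, the tangent space $\mathcal L$ satisfies*
$$x^*y\in\Sigma_\theta\quad\text{for all }(x,y)\in\mathcal L+i\mathcal L.$$
*The least such $\theta$ is denoted by $\theta(T)$.*

Tangent spaces of a monotone graph are monotone, so $\theta(T)\le\pi/2$. The angle is unchanged on replacing $T$ by $T^{-1}$, by $cT-b$, or by $L^TTL$ with $L$ invertible.

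Recall that $T$ is *$m$-cyclically monotone* if
$$\sum_{k=1}^m\langle v_k,p_k-p_{k-1}\rangle\ge0\quad\text{whenever }v_k\in T(p_k)\text{ and }p_0=p_m.$$
It is *angle-bounded* with constant $\beta>0$ if $\langle v_1-v_3,p_3-p_2\rangle\le\beta\langle v_1-v_2,p_1-p_2\rangle$ whenever $v_k\in T(p_k)$. The Yosida approximation $T_\lambda$ is the $\lambda^{-1}$-Lipschitz map defined by $T_\lambda(p+\lambda v)=v$ for $v\in T(p)$.

**Lemma 3.1**

*(a) A Lipschitz monotone map has angle at most $\theta$ if and only if its Jacobian lies in $\mathcal S_\theta$ almost everywhere.*

*(b) $T$ has angle at most $\theta$ if and only if every $T_\lambda$, $\lambda>0$, does.*

*(c) If $T$ is $m$-cyclically monotone with $m\ge3$, then $\theta(T)\le\pi/m$. In particular, subdifferentials have angle $0$.*

*(d) If $T$ is angle-bounded with constant $\beta$, then $\theta(T)\le\arctan(2\sqrt\beta)$.*

*(e) If $T$ and a Lipschitz monotone map $A$ have angle at most $\theta$, then so does $A+T$.*

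**Proof.** For (a), use the parametrization $p\mapsto(p,T(p))$. For (b), the tangent vectors of $T_\lambda$ are the pairs $(x+\lambda y,y)$ with $(x,y)$ tangent for $T$, and $(x+\lambda y)^*y=x^*y+\lambda\|y\|^2$. This gives one implication. The other follows by letting $\lambda\downarrow0$ along a sequence.

The inequalities in (c) and (d) are translation invariant and homogeneous, so they pass to tangent spaces. For (c) we use Asplund's test for linear maps [1]. Let $\zeta=e^{\pm2\pi i/m}$ and $(p_k,v_k)=\operatorname{Re}(\zeta^k(x,y))$. Since $\sum_k\zeta^{2k}=0$,
$$0\le\sum_{k=1}^m\langle v_k,p_k-p_{k-1}\rangle=\tfrac m2\operatorname{Re}\big((1-\zeta)x^*y\big).$$
As $\arg(1-\zeta)=\mp(\pi/2-\pi/m)$, the two signs give $x^*y\in\Sigma_{\pi/m}$.

For (d), write $(x,y)=(x_1,y_1)+i(x_2,y_2)$. Apply the defining inequality to $0$, $\beta^{-1/4}(x_1,y_1)$ and $\pm\beta^{1/4}(x_2,y_2)$. This gives $|\langle x_1,y_2\rangle|\le\sqrt\beta\operatorname{Re}x^*y$. The same bound holds for $|\langle x_2,y_1\rangle|$, so $|\operatorname{Im}x^*y|\le2\sqrt\beta\operatorname{Re}x^*y$.

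For (e), parts (a) and (b) show that $(A+T_\mu)_\lambda$ has its Jacobian in $\mathcal S_\theta$ almost everywhere. The operator $A+T$ is maximal monotone. Each point $(p,A(p)+v)$ of its graph is the limit, as $\mu\downarrow0$, of the points $(p+\mu v,A(p+\mu v)+v)$ in the graph of $A+T_\mu$. Hence $(A+T_\mu)_\lambda\to(A+T)_\lambda$ pointwise, and the Jacobians converge weak\*. Since $\mathcal S_\theta$ is closed and convex, (a) and (b) finish the proof. ■

**Remark.** The planar rotation $R_\theta$ has angle $\theta$, and $R_{\pi/m}$ is $m$-cyclically monotone [1]. The angle places no restriction on conditioning, since it is invariant under every linear change of variables.

### 3.2 An Inequality for Cycles

The angle hypothesis is infinitesimal. The next lemma integrates it.

**Lemma 3.2** *Let $F:\mathbb R^n\to\mathbb R^n$ be smooth with Jacobian in $\mathcal S_\theta$, and let $\Phi$ be a holomorphic map from the open unit disc to $\mathbb C^n$. Set $X=\operatorname{Re}\Phi$ and $Y=\operatorname{Re}(e^{-i\theta}\Phi)$. Then, for $0<r<1$,*
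$$\oint_{|q|=r}\langle F(X),dY\rangle\ge0.$$

**Proof.** Write $q=q_1+iq_2$, $A=\nabla F(X)$ and $u=d\Phi/dq$. The partial derivatives of $X$ are $\operatorname{Re}u$ and $-\operatorname{Im}u$. Those of $Y$ are $\operatorname{Re}(e^{-i\theta}u)$ and $-\operatorname{Im}(e^{-i\theta}u)$. By Green's theorem, the line integral is the integral over $|q|<r$ of
$$\langle A\,\partial_1X,\partial_2Y\rangle-\langle A\,\partial_2X,\partial_1Y\rangle=\operatorname{Im}\big(e^{i\theta}u^*Au\big).$$
This is nonnegative because $e^{i\theta}\Sigma_\theta$ lies in the closed upper half-plane. ■

**Theorem 3.1** *Let $T$ have angle at most $\theta<\pi/2$. If $v_k\in T(p_k)$ for $k=1,\dots,N$ and $p_0=p_N$, then*
$$\cos^2\theta\sum_{k=1}^N\|v_k\|^2\le\sum_{k=1}^N\|p_k-p_{k-1}+v_k\|^2.\tag{3.1}$$

**Proof.** We may assume that $N\ge2$ and, by a passage to the limit, that $\theta>0$. It suffices to treat $v_k=F(p_k)$ with $F$ as in Lemma 3.2. Indeed, mollifications of $T_\lambda$ are such maps. One applies that case at the points $p_k+\lambda v_k$, removes the mollification, and lets $\lambda\downarrow0$.

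We shall construct a disc along whose boundary $X$ and $Y$ move alternately, with $X$ resting at the points $p_k$.

*Step 1: a multiplier.* Put $a=\theta/\pi$ and
$$\omega(\tau)=|\sin\pi\tau|^{a-1}|\cos\pi\tau|^{-a},\qquad\Gamma(\nu)=\int_0^{1/2}e^{i\nu\tau}\omega(\tau)\,d\tau.$$
The weight $\omega$ is even, periodic and locally integrable, and $\Gamma(-\nu)=\overline{\Gamma(\nu)}$. The formula $\int_0^{\pi/2}\tan^bt\,dt=\pi/(2\cos(\pi b/2))$, valid for $|b|<1$, gives
$$\operatorname{Re}\Gamma(\pi)=\frac1{2\sin(\theta/2)},\qquad\operatorname{Im}\Gamma(\pi)=\frac1{2\cos(\theta/2)}.$$
Thus $\arg\Gamma(\pi)=\theta/2$. On $[0,\pi]$ the real part of $\Gamma$ decreases and its imaginary part increases from $0$, because $0\le\nu\tau\le\pi/2$. Consequently,
$$\Gamma(\nu)\ne0\quad\text{and}\quad|\arg\Gamma(\nu)|\le\theta/2\qquad(|\nu|\le\pi).\tag{3.2}$$

Let $\zeta=e^{2\pi i/N}$ and $\nu_j=2\pi j/N-\pi$, so that $\nu_{N-j}=-\nu_j$. For an $N$-periodic sequence $x_k=\sum_{j=0}^{N-1}\hat x_j\zeta^{jk}$ in $\mathbb R^n$, define
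$$(Ux)_k=\hat x_0+\sum_{j=1}^{N-1}\frac{\Gamma(\nu_j)}{\Gamma(-\nu_j)}\,\hat x_j\zeta^{jk}.$$
This sequence is real. The multipliers have modulus one and, by (3.2), argument in $[-\theta,\theta]$. Parseval's identity in $(\mathbb R^n)^N$ yields
$$\|Ux\|=\|x\|,\qquad\langle x,Ux\rangle\ge\cos\theta\,\|x\|^2.\tag{3.3}$$

*Step 2: the disc.* Let $s_k=p_k-p_{k-1}$, so that $\hat s_0=0$, and put $P_j=\hat s_j/\Gamma(-\nu_j)$. Then $P_{N-j}=\overline{P_j}$. For $\operatorname{Im}t>0$ write $q=e^{2\pi it/N}$. Define $\Phi$ by the following formula of Schwarz–Christoffel type, with principal powers:
$$\frac{d\Phi}{dt}=\frac{2e^{i\theta/2}}{\sin\theta}\,(1-q^N)^{a-1}(1+q^N)^{-a}\sum_{j=1}^{N-1}P_jq^j.\tag{3.4}$$
The right side vanishes at $q=0$, and $dt=N\,dq/(2\pi iq)$. Hence $\Phi$ is a holomorphic function of $q$ on the whole open disc.

For $0\le r\le1$ we have $|1-re^{i\varphi}|\ge\frac12|1-e^{i\varphi}|$. On the horizontal lines $\operatorname{Im}t=\varepsilon$, the function (3.4) is therefore bounded by a fixed multiple of $\omega(\operatorname{Re}t)$, and it converges in $L^1(0,N)$ as $\varepsilon\downarrow0$. The mean of $\Phi$ over a period does not depend on $\varepsilon$. It follows that $\Phi$ converges uniformly to an absolutely continuous periodic boundary function, whose derivative is the boundary value of (3.4). Lemma 3.2 gives
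$$\int_0^N\langle F(X(t)),Y'(t)\rangle\,dt\ge0.\tag{3.5}$$

*Step 3: boundary values.* Let $t=k+\tau$ with $k$ an integer and $0<|\tau|<1/2$. Then
$$1-q^N=2|\sin\pi\tau|\,e^{i(\pi\tau-\frac\pi2\operatorname{sgn}\tau)},\qquad1+q^N=2\cos\pi\tau\;e^{i\pi\tau}.$$
The vector $Q_k(\tau)=\sum_{j=1}^{N-1}P_j\zeta^{jk}e^{i\nu_j\tau}$ is real, and substitution in (3.4) gives
$$\frac{d\Phi}{dt}=\frac{\omega(\tau)Q_k(\tau)}{\sin\theta}\times\begin{cases}-ie^{i\theta},&\tau<0,\\ i,&\tau>0.\end{cases}$$
Thus $(X',Y')=(\omega Q_k,0)$ on $(k-\frac12,k)$, and $(X',Y')=(0,\omega Q_k)$ on $(k,k+\frac12)$.

The increment of $X$ on the first interval is $\sum_jP_j\zeta^{jk}\Gamma(-\nu_j)=s_k$. We may therefore choose the constant of integration so that $X=p_k$ on $[k,k+\frac12]$ for every $k$. The increment of $Y$ on that interval is $\sum_jP_j\zeta^{jk}\Gamma(\nu_j)=(Us)_k$. Inequality (3.5) now reads $\langle v,Us\rangle\ge0$. By (3.3),
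$$\cos\theta\,\|v\|^2\le\langle v,Uv\rangle\le\langle v,U(s+v)\rangle\le\|v\|\,\|s+v\|,$$
which is (3.1). ■

### 3.3 Construction of the Objective Functions

Both constructions turn an inequality for cycles into a function by optimizing over paths, as in Rockafellar [18] and in Willems' theory of storage functions [22].

**Theorem 3.2** *Let $T:\mathbb R^n\to\mathbb R^n$ be continuous and monotone, with angle at most $\theta<\pi/2$. There is a locally Lipschitz function $f$ such that*
$$\|\nabla f(x)-T(x)\|\le\sin\theta\,\|T(x)\|\tag{3.6}$$
*wherever $f$ is differentiable. For $T=R_\theta$, no smaller constant is possible.*

**Proof.** Put $\sigma=\sin\theta$. Given a closed polygonal path and $\varepsilon>0$, parametrize the path as $x(t)$, $0\le t\le t_1$, with speed $\|\dot x\|=\sigma\|T(x)\|+\varepsilon$. Apply Theorem 3.1 to $hT$ at the points $x(kh)$, where $h=t_1/N$. Dividing by $h$ and letting $N\to\infty$, we obtain
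$$0\le\int_0^{t_1}\big(\|\dot x\|^2+2\langle T(x),\dot x\rangle+\sigma^2\|T(x)\|^2\big)dt\le2\int_0^{t_1}\big(\langle T(x),\dot x\rangle+(\sigma\|T(x)\|+\varepsilon)\|\dot x\|\big)dt.$$
The last integral does not depend on the parametrization. Letting $\varepsilon\downarrow0$ shows that
$$\int\big(\langle T(x),dx\rangle+\sigma\|T(x)\|\,\|dx\|\big)\tag{3.7}$$
is nonnegative on every closed polygonal path.

Let $f(x)$ be the infimum of (3.7) over polygonal paths from $0$ to $x$. It is finite, because every such path can be closed by the segment from $x$ to $0$. Appending a segment gives
$$f(x+u)-f(x)\le\int_0^1\big(\langle T(x+tu),u\rangle+\sigma\|T(x+tu)\|\,\|u\|\big)dt.$$
So $f$ is locally Lipschitz. At a point of differentiability, $\langle\nabla f(x)-T(x),u\rangle\le\sigma\|T(x)\|\,\|u\|$ for all $u$, which is (3.6).

Finally, suppose that (3.6) holds for $R_\theta$ with a constant $\sigma'$. Integration around almost any circle $\|x\|=r$ gives
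$$2\pi r^2\sin\theta=\oint\langle R_\theta x-\nabla f(x),dx\rangle\le2\pi r^2\sigma'.$$
Hence $\sigma'\ge\sin\theta$. ■

For steps of finite length we need the following analogue of (2.4). Here $T$ may be multi-valued.

**Theorem 3.3** *Let $T$ have angle at most $\theta<\pi/2$, and let $Z\ne\emptyset$. There is a function $V:\mathbb R^n\to[0,\infty)$ such that, for all $z$ and $z'$,*
$$V(z')\le V(z)-\tfrac12\cos^2\theta\,\|D(z)\|^2+\tfrac12\|z'-J(z)\|^2,\tag{3.8}$$
$$\tfrac12\cos^2\theta\,\|D(z)\|^2\le V(z)\le\min\big\{\tfrac12d(z)^2,\ 4\|D(z)\|\,d(z)\big\}.\tag{3.9}$$

**Proof.** Define the cost of a step by
$$\ell(z,z')=\tfrac12\|z'-J(z)\|^2-\tfrac12\cos^2\theta\,\|D(z)\|^2,$$
and the cost of a finite chain $z_0,\dots,z_N$ by $\sum_{k<N}\ell(z_k,z_{k+1})$. Apply Theorem 3.1 to $cT$ with $p_k=J(z_k)$ and $v_k=-D(z_k)$. It shows that every closed chain has nonnegative cost.

Let $-V(z)$ be the infimum of the costs of all chains starting at $z$. Prefixing a step to a chain gives (3.8). The chain $z,J(z)$ gives the lower bound in (3.9).

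For the upper bounds, we claim that any point $x$ can be joined to any point $z$, for any $\varepsilon>0$, by a chain of cost at most
$$\tfrac12\big(\|D(z)\|+\varepsilon\big)^2\,\big\lceil\|x-z\|/\varepsilon\big\rceil.\tag{3.10}$$
Start at $x_0=x$. Given $x_k$, set $y_k=J(x_k)-D(z)$, and let $x_{k+1}$ be the point nearest to $z$ in the closed ball of radius $\varepsilon$ about $y_k$. Since
$$\|y_k-z\|=\|J(x_k)-J(z)\|\le\|x_k-z\|,$$
the chain reaches $z$ within $\lceil\|x-z\|/\varepsilon\rceil$ steps. Each step satisfies $\|x_{k+1}-J(x_k)\|\le\|D(z)\|+\varepsilon$. This proves the claim.

Let $\bar z$ be the projection of $z$ onto $Z$. As $D(\bar z)=0$, the claim allows any chain starting at $z$ to be continued to $\bar z$ at a cost below any prescribed positive number. It can then be closed by any chain from $\bar z$ to $z$. Hence $V(z)$ is at most the cost of every chain from $\bar z$ to $z$.

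The one-step chain costs $\frac12d(z)^2$. If $D(z)\ne0$, then (3.10) with $\varepsilon=\|D(z)\|\le d(z)$ gives the bound $4\|D(z)\|\,d(z)$. If $D(z)=0$, both bounds equal zero. ■

**Remarks.**

1) If $T=\partial f$ and $\theta=0$, then $V=f_c-\min f_c$. One inequality follows from (2.4). The other follows by finely subdividing a segment from $z$ to a minimizer.

2) We do not claim that $V$ is convex or easy to evaluate. The algorithm never needs its values, because (2.1) and (2.2) certify descent.

## 4 GLOBAL AND SUPER-LINEAR CONVERGENCE

### 4.1 Conditions for Global Convergence

Along with (2.3) we treat its implicit counterpart, which is needed in Section 5.2:
$$\|z^{k+1}-J(z^k)\|\le\rho\|D(z^{k+1})\|.\tag{4.1}$$

**Theorem 4.1** *Let $T$ have angle at most $\theta<\pi/2$, and let $Z\neq\emptyset$. Suppose that $0\le\rho<\cos\theta$ and put $\eta=\cos^2\theta-\rho^2$. Let $\{z^k\}$ satisfy (2.3) for all $k$, or (4.1) for all $k$.*

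*(i) We have $\sum_k\|D(z^k)\|^2\le d(z^0)^2/\eta$. In particular, every cluster point lies in $Z$.*

*(ii) If $Z$ is bounded, then $d(z^k)\to0$.*

*(iii) If $d(z^j)\le r$ for all $j$, then $\min_{j<2k}\|D(z^j)\|\le8r/(\eta k)$ for all $k\ge1$.*

*(iv) Suppose that $d(z^k)\le\kappa\|D(z^k)\|^\alpha$ for all large $k$, where $\kappa\ge1$ and $0<\alpha\le1$. Then $\sum_k\|D(z^k)\|<\infty$ and $\{z^k\}$ converges to a point of $Z$. If $\alpha=1$, the convergence is R-linear with factor at most $\sqrt{1-\eta/(8\kappa)}$.*

**Proof.** Write $r_k=\|D(z^k)\|$. Set $W_k=V(z^k)$ in case (2.3), and $W_k=V(z^k)-\frac12\rho^2r_k^2$ in case (4.1). In both cases, Theorem 3.3 gives
$$0\le W_k\le V(z^k),\qquad W_{k+1}\le W_k-\tfrac\eta2r_k^2.\tag{4.2}$$
Summation and (3.9) prove (i).

For (ii), suppose that $d(z^k)\ge\varepsilon>0$ along a subsequence. Fix $\bar z\in Z$ and choose $y^k\in[\bar z,z^k]$ with $d(y^k)=\varepsilon$. These points are bounded. Firm nonexpansiveness and monotonicity of $-D$ give
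$$\|D(y^k)\|^2\le\langle-D(y^k),y^k-\bar z\rangle\le\langle-D(z^k),y^k-\bar z\rangle\to0.$$
A cluster point of $\{y^k\}$ then lies in $Z$, a contradiction.

For (iii), we have $W_k\le4rr_k$ by (3.9), and we may assume $r>0$. Thus $W_{k+1}\le W_k-\eta W_k^2/(32r^2)$, which implies $W_k\le32r^2/(\eta k)$. Now sum (4.2) over the indices $k,\dots,2k-1$.

For (iv) we use the Łojasiewicz argument, as in [2]. For large $k$, (3.9) gives $W_k\le4\kappa r_k^{1+\alpha}$. If some $W_k$ vanishes, so do all subsequent residuals. Otherwise put $\beta=\alpha/(1+\alpha)$. By concavity,
$$W_k^\beta-W_{k+1}^\beta\ge\tfrac12\beta\eta\,W_k^{\beta-1}r_k^2\ge\tfrac12\beta\eta\,(4\kappa)^{\beta-1}r_k.$$
Hence $\sum r_k<\infty$. Since $\|z^{k+1}-z^k\|\le2r_k+r_{k+1}$, the iterates converge. If $\alpha=1$, then eventually $W_{k+1}\le(1-\eta/(8\kappa))W_k$, and $r_k^2\le2W_k/\eta$ gives the rate. ■

**Remarks.**

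1) The theorem applies to the VMPPA whenever $\delta_k\le\delta<1$ and $(\xi+\delta)/(1-\delta)<\cos\theta$. The matrices $H_k$ need not be symmetric, bounded or convergent. With $H_k=I$, it gives a constant relative error tolerance for the classical proximal point algorithm.

2) When $d(z)/\|D(z)\|$ is of order $\kappa$, condition (1.1) allows a deviation of order $1/\kappa$. The threshold $\cos\theta$ does not depend on $\kappa$.

3) If $T$ is semialgebraic and $Z$ is bounded, the hypothesis of (iv) follows from (ii) and the Łojasiewicz inequality.

4) By the resolvent identity, replacing $c$ by $c'$ changes $D(z)$ by at most $|1-c'/c|\,\|D(z)\|$. The theorem therefore applies to a tail of the sequence, with a slightly larger $\rho$, when parameters $c_k\to c$ are used.

### 4.2 The Exact Threshold

Call $\xi\in[0,1)$ *safe* for $T$ if the following holds for every $b$ in the range of $T$ and every invertible matrix $L$. Each sequence generated by the VMPPA with threshold $\xi$ and $\delta_k=0$ for the operator
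$$\tilde T(z)=L^T\big(T(Lz)-b\big)$$
has residuals tending to zero.

**Theorem 4.2** *Let $T$ be any maximal monotone operator on $\mathbb R^n$, and let $c>0$. Every $\xi<\cos\theta(T)$ is safe. If $\cos\theta(T)<\xi<1$, then for some $b$ and $L$ the algorithm admits a periodic sequence that contains no zero of $\tilde T$. In particular, $\xi$ is not safe.*

**Proof.** The operator $\tilde T$ has a zero and the same angle as $T$, so the first assertion follows from Theorem 4.1.

For the second, put $\theta=\arccos\xi<\theta(T)$. At some point $(\bar p,b)$ of the graph there are tangent vectors $(x_1,y_1)$ and $(x_2,y_2)$ with $(x_1+ix_2)^*(y_1+iy_2)\notin\Sigma_\theta$. Set $X=[x_1\ x_2]$, $Y=[y_1\ y_2]$ and $G=X^TY$. Then $G\notin\mathcal S_\theta$, and
$$G=S+\mu R_{\pi/2}$$
with $S$ symmetric positive semidefinite and $\mu\ne0$.

Replacing $(X,Y)$ by $(XC,YC)$ replaces $G$ by $C^TSC+\mu(\det C)R_{\pi/2}$. If $S$ is nonsingular, we can thereby make $G$ any positive multiple of a rotation $R_\varphi$, where necessarily $\theta<\varphi<\pi/2$. If $S$ is singular, put $\varphi=\pi/2$. By stretching a null vector of $S$ and shrinking a complementary vector, we can bring $G$ arbitrarily close to any positive multiple of $R_\varphi$.

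Identify $\mathbb R^2$ with $\mathbb C$. Let $p_k=e^{-2\pi ik/N}$, $\tau=2\pi/(N\sin\varphi)$ and $v_k=\tau e^{i\varphi}p_k$. As $N\to\infty$,
$$\frac{|p_{k+1}+v_{k+1}-p_k|}{|v_k|}=\Big|e^{i\varphi}+\frac{1-e^{2\pi i/N}}\tau\Big|\longrightarrow\cos\varphi<\xi.$$
Fix $N$ so that the ratio is less than $\xi$. Then choose $C$ so that $cG$ is close to $\tau R_\varphi$. We obtain an invertible $G$ for which, now with $v_k=cGp_k$,
$$\|p_{k+1}+v_{k+1}-p_k\|<\xi\|v_k\|\quad\text{for all }k.\tag{4.3}$$

Let $L=[X\ X_0]$, where the columns of $X_0$ form a basis of $\ker Y^T$. The matrix $L$ is invertible because $Y^TX=G^T$ is. Moreover,
$$L^{-1}X=\begin{bmatrix}I\\0\end{bmatrix},\qquad L^TY=\begin{bmatrix}G\\0\end{bmatrix}.$$
So the vectors $((p_k,0),(v_k,0))$ are tangent to the graph of $c\tilde T$ at $(L^{-1}\bar p,0)$. This graph therefore contains an $N$-periodic sequence of points
$$\tilde p_k=L^{-1}\bar p+\varepsilon(p_k,0)+o(\varepsilon),\qquad\tilde v_k=\varepsilon(v_k,0)+o(\varepsilon).$$
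For small $\varepsilon>0$ they satisfy (4.3). Put $z^k=\tilde p_k+\tilde v_k$. Its proximal step is $w^k=-\tilde v_k\ne0$, and (4.3) says that $\|z^{k+1}-z^k-w^k\|<\xi\|w^k\|$. Any matrix with $H_kw^k=z^{k+1}-z^k$ passes the test (2.2). ■

**Remark.** The theorem concerns what the acceptance test guarantees. It does not assert that a particular secant formula produces the periodic sequence.

### 4.3 Broyden Updating

We can now remove the estimates of $\gamma$ from the Broyden scheme of [17]. The local part of the argument follows [6, 8, 17].

**Broyden Updating:** Set $\hat B_0=I$. At iteration $k$, stop if $w^k=0$. If $\hat B_k$ is invertible and $\hat B_k^{-1}$ passes (2.2), set $B_k=\hat B_k$. Otherwise reset $B_k=I$. Take $H_k=B_k^{-1}$. With $s^k=z^{k+1}-z^k$ and $y^k=w^k-w^{k+1}$, set
$$\hat B_{k+1}=B_k+\frac{(y^k-B_ks^k)(s^k)^T}{\|s^k\|^2}.$$

We use the following hypotheses.

**(H1)** $0<\xi<\cos\theta(T)$ and $\sum_k\delta_k<\infty$.

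**(H2)** $Z=\{\bar z\}$, and there is a matrix $G$ such that $\|p-\bar z-Gv\|=O(\|v\|^2)$ for $v\in T(p)$ as $v\to0$.

**(H3)** $c>(1+2/\xi)\|G\|$.

**Theorem 4.3** *Under (H1)–(H3), the VMPPA with Broyden updating, started from any point, either stops at $\bar z$ or converges to $\bar z$ Q-super-linearly with only finitely many resets.*

**Proof.** Suppose that the algorithm does not stop. A tail of the sequence satisfies (2.3) with $\rho<\cos\theta(T)$, so $z^k\to\bar z$ by Theorem 4.1(ii). The matrix $K=I+G/c$ is invertible by (H3), and (H2) gives
$$z-\bar z=-KD(z)+O(\|D(z)\|^2)\quad\text{as }z\to\bar z.\tag{4.4}$$
Theorem 4.1(iv) now yields $\sum\|D(z^k)\|<\infty$. For large $k$, the norms of $s^k$, $w^k$, $D(z^k)$ and $z^k-\bar z$ are comparable, and $\|D(z^{k+1})\|\le\|D(z^k)\|+\|s^k\|$. By (2.1) and (4.4), the numbers
$$\epsilon_k=\frac{\|Ky^k-s^k\|}{\|s^k\|}=O\big(\delta_k+\delta_{k+1}+\|D(z^k)\|\big)$$
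are summable.

Put $E_k=KB_k-I$ and $\hat E_k=K\hat B_k-I$. Then
$$\hat E_{k+1}=E_k\Big(I-\frac{s^k(s^k)^T}{\|s^k\|^2}\Big)+\frac{(Ky^k-s^k)(s^k)^T}{\|s^k\|^2}.\tag{4.5}$$
Suppose that a reset occurs at an index $j$ so large that $\beta:=\|G\|/c+\sum_{i\ge j}\epsilon_i<\xi/(2+\xi)$. Then $E_j=G/c$, and $\|\hat E_k\|\le\beta$ for $k>j$ up to and including the next reset. For these $k$, the matrix $\hat B_k$ is invertible and
$$\|\hat B_k^{-1}-I\|=\|(I+\hat E_k)^{-1}(G/c-\hat E_k)\|\le\frac{2\beta}{1-\beta}<\xi.$$
So there is no next reset, and the number of resets is finite.

For large $k$, (4.5) therefore gives
$$\|E_{k+1}\|_F^2=\|E_k\|_F^2-\frac{\|E_ks^k\|^2}{\|s^k\|^2}+\epsilon_k^2.$$
It follows that $E_ks^k=o(\|s^k\|)$. Hence $Kw^{k+1}=E_ks^k+s^k-Ky^k=o(\|w^k\|)$, which proves the assertion. ■

## 5 APPLICATIONS

### 5.1 Convex Programming and Variational Inequalities

The primal and dual algorithms of [17] are applied to subdifferentials, so every $\xi<1$ is safe, as (2.4) already shows. The minimax algorithm is different. The Lagrangian $l(x,y)=xy$, $y\ge0$, produces an operator of angle $\pi/2$, and by Theorem 4.2 no positive threshold is safe for it.

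Between these cases lie the inclusions
$$0\in A(z)+\partial g(z),$$
where $g$ is closed, proper and convex, and $A$ is Lipschitz with Jacobian in $\mathcal S_\theta$ almost everywhere. By Lemma 3.1(e), every $\xi<\cos\theta$ is safe, whatever $g$ may be. In particular, a single threshold serves for the variational inequalities of $A$ over all closed convex sets.

### 5.2 Metrics with Unrestricted Variation

Consider the implicit variable metric iteration
$$p^{k+1}=p^k-M_kv^{k+1},\qquad v^{k+1}\in T(p^{k+1}),\tag{5.1}$$
where the $M_k$ are symmetric with eigenvalues in $[\mu_1,\mu_2]\subset(0,\infty)$. No relation between successive matrices is assumed.

**Corollary 5.1** *Let $T$ have angle at most $\theta\in(0,\pi/2)$, and let $Z\ne\emptyset$. If*
$$\mu_2/\mu_1<\cot^2(\theta/2),$$
*then $\sum\|v^k\|^2<\infty$ and every cluster point of $\{p^k\}$ lies in $Z$. If $Z$ is also bounded, then $d(p^k)\to0$. When $\mu_2/\mu_1>\cot^2(\theta/2)$, the iteration can diverge for a multiple of $R_\theta$.*

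**Proof.** Put $c=(\mu_1+\mu_2)/2$ and $\rho=(\mu_2-\mu_1)/(\mu_2+\mu_1)$. The hypothesis is equivalent to $\rho<\cos\theta$. For $k\ge1$ let $z^k=p^k+cv^k$. Then $D(z^k)=-cv^k$ and $z^{k+1}-J(z^k)=(cI-M_k)v^{k+1}$. Thus (4.1) holds, and Theorem 4.1 applies.

If $\rho>\cos\theta$, take $T=\varepsilon e^{i\theta}$ on $\mathbb C$ and $p^0\ne0$. Define the sequence by
$$p^k=\big[1+c\varepsilon(e^{i\theta}-\rho)\big]p^{k+1}.$$
For small $\varepsilon>0$ the bracket is nonzero and has modulus less than one, so $|p^k|\to\infty$. The sequence satisfies (5.1) with $M_k=c(I+\rho S_k)$, where $S_k$ is the reflection taking $v^{k+1}$ to $-\varepsilon p^{k+1}$. ■

For 3-cyclically monotone operators, the critical ratio $\mu_2/\mu_1$ is $3$.

### 5.3 Evolution Equations in Hilbert Space

Let $T$ be maximal monotone and $m$-cyclically monotone on a real Hilbert space $\mathcal H$, with $m\ge3$. Then (3.1) holds with $\theta=\pi/m$. To see this, let $E$ be the span of the $p_k$ and $v_k$, and let $P_E$ be the orthogonal projection onto it. The map $P_ET_\lambda|_E$ is Lipschitz and $m$-cyclically monotone, and it sends $p_k+\lambda v_k$ to $v_k$. Apply Theorem 3.1 on $E$ and let $\lambda\downarrow0$.

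The proofs of Theorem 3.3 and of parts (i), (iii) and (iv) of Theorem 4.1 then apply without change. We also obtain $L^2$ maximal regularity for this class.

**Corollary 5.2** *For such an operator, let $0\in T(u_0)$ and $g\in L^2(0,t_1;\mathcal H)$ with $t_1<\infty$. The mild solution of $u'+T(u)\ni g$, $u(0)=u_0$, belongs to $H^1(0,t_1;\mathcal H)$, and*
$$\cos(\pi/m)\,\|g-u'\|_{L^2}\le\|g\|_{L^2}.$$

**Proof.** Let $c=t_1/N$, and let $g_k$ be the mean of $g$ on $((k-1)c,kc)$. Set $z_0=p_0=u_0$, $z_k=p_{k-1}+cg_k$ and $p_k=J(z_k)$. Since $V(z_0)=0$, summing (3.8) and using the lower bound in (3.9) gives
$$\cos^2(\pi/m)\sum_{k=1}^Nc\,\Big\|g_k-\frac{p_k-p_{k-1}}c\Big\|^2\le\sum_{k=1}^Nc\,\|g_k\|^2\le\|g\|_{L^2}^2.$$
The piecewise linear interpolants of the $p_k$ are therefore bounded in $H^1$. Implicit Euler approximations converge uniformly to the mild solution when the mesh tends to zero and the forcing terms converge in $L^1$ [10]. Weak lower semicontinuity of the norm completes the proof. ■

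Several questions remain. We have not treated the endpoint $\xi=\cos\theta(T)$, or proximation parameters that are unbounded or oscillate widely. When solutions are not unique, we have proved convergence of the whole sequence only under the error bound in Theorem 4.1(iv).
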